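# The Exact Cost of Continuous Policy Sharing in Cooperative Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneous agents in cooperative multi-agent reinforcement learning (MARL) are usually given one shared actor, and that actor is usually a continuous function. In Cooperative Navigation, the leading example of a homogeneous Markov game, neither restriction alone stops $N$ distinguishable agents from covering $N$ landmarks. We determine what the two cost together. The number of landmarks that a continuous deterministic shared policy can guarantee from all well-separated initial states is exactly $\min_p(D_p-\epsilon_p)$. Here $p$ ranges over the primes, $D_p$ is the sum of the base-$p$ digits of $N$, and $\epsilon_p$ is $1$ if some digit exceeds $1$ and $0$ otherwise. This number is at most $\log_2(N+1)$, and it equals two for teams of 15 or 30 agents. We also obtain the exact value for every division of the team into groups with one actor each. The optimal policies come from a new criterion for the existence of equivariant maps, valid for state spaces of any dimension.

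## 1 Introduction

Policy sharing is a standard way to scale cooperative MARL to large teams. Chen, Li and Zhang (2022) introduced homogeneous Markov games (MGs) to justify it. Their Theorem 1 asserts that sharing loses nothing when the dynamics, rewards and observations respect permutations of the agents. On this basis they train deterministic neural actors, and drive them toward consensus, on Cooperative Navigation with 15 and 30 agents.

That justification places no regularity condition on the shared policy, whereas a neural actor is continuous. Agents in different local states can divide a task by sorting themselves, but sorting is discontinuous. It is therefore natural to ask how much division of labor a *continuous* shared policy can guarantee when every agent sees the whole state and no two agents start in similar local states.

We answer this question exactly. The answer depends on the arithmetic of the team size. It does not depend on the horizon, the placement of the landmarks, or the initial separation.

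The paper makes three contributions:

1. the optimal worst-case coverage for every team size and every grouping of the agents (Theorem 1);
2. consequences for other coverage rewards, for the number of actors required, and for policy consensus (Corollaries 2–4);
3. the exact number of distinct outputs that a continuous equivariant map can guarantee (Theorem 5), with a general existence criterion that only examines agents acting in blocks of prime-power size (Theorem 6).

## 2 Related Work

**Policy sharing and symmetry breaking.** Kuba et al. (2021) show that sharing can be exponentially suboptimal when agents have identical inputs. We exclude such ties. Christianos et al. (2021) share parameters within groups, which is the setting of our general formula. Dym, Lawrence and Siegel (2024) prove that point clouds have no continuous canonical ordering. This explains why a complete assignment of landmarks is impossible, but it does not say how large a partial assignment can be.

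**Equivariant maps from configuration spaces.** For $N$ a prime power, every equivariant map from $N$-point configurations in the plane to $\mathbb R^N$ meets the diagonal (Vassiliev, 1988; Karasev, Hubard and Aronov, 2014; Blagojević and Ziegler, 2014). Splitting configurations into prime-power clusters, as in Vassiliev (1988) and Karasev (2009), gives the upper bound $\min_pD_p$ for our problem. The correction $\epsilon_p$ comes from exchanging two equal clusters. That step is related in spirit to the equipartition argument of Akopyan, Avvakumov and Karasev (2018).

The closest existence result is due to Avvakumov and Kudrya (2021), extending Avvakumov and Karasev (2021). They show that *two* distinct coordinates can be guaranteed on any compact free space if $N$ is neither a prime power nor twice one, and they leave open the case of twice an odd prime power. To our knowledge, no result guaranteeing three or more was known. Theorem 5 treats every number of distinct coordinates.

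**Working one prime at a time.** Özaydin (1987), Crabb (2022) and Baris (2026) construct equivariant maps from maps for Sylow subgroups. In this way Baris determines the Schwarz genus of configuration spaces. His result implies that agents starting *at rest* in the plane can guarantee $\min_pD_p$ distinct outputs. These methods require the dimension of the domain to be at most about twice the connectivity of the target. The full state space of Cooperative Navigation is outside that range, and the answer there is different. Our induction instead uses the fixed-point technique of Brown (1975) and Quillen (1978), and is modeled on the obstruction theory of Jackowski, McClure and Oliver (1992).

## 3 Continuous Policy Sharing

We consider fully observable Cooperative Navigation with agents $\mathcal N=\{1,\dots,N\}$, where $N\ge2$. Agent $i$ has local state $s^i=(l^i,v^i)\in\mathbb R^2\times\mathbb R^2$, consisting of its location and velocity, and takes actions $a^i\in\mathbb R^2$. For a fixed damping constant $\kappa$,
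$$v^i_{t+1}=\kappa v^i_t+a^i_t,\qquad l^i_{t+1}=l^i_t+v^i_{t+1}.$$
There are $N$ fixed landmarks $c_1,\dots,c_N$, and the closed discs of radius $\rho\ge0$ around them are disjoint. The reward is the number of discs occupied at the horizon $T\ge1$.

A joint policy $\pi$ is a sequence of maps $\pi_t:(\mathbb R^4)^N\to(\mathbb R^2)^N$. Fix $\delta>0$, and let $J(\pi)$ be the least reward of $\pi$ over the initial states in
$$\mathcal S_\delta=\{s:\|s^i-s^j\|\ge\delta\text{ for all }i\ne j\}.$$

### 3.1 Definition, Main Result, and Examples

Divide the agents into $K$ nonempty groups of sizes $N_1,\dots,N_K$. Let $G=\mathfrak S_{N_1}\times\dots\times\mathfrak S_{N_K}$ permute the agents within their groups. Full sharing is the case $K=1$.

**Definition 1.** A joint policy is *shared* if $\pi_t(gs)=g\pi_t(s)$ for all $g\in G$, $s$ and $t$. It is *continuous* if every $\pi_t$ is continuous.

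Agents with permutation preserving observations and one actor per group follow a shared policy in this sense. Without sharing, a continuous policy attains $J=N$ by sending agent $i$ to $c_i$. Without continuity, a shared policy attains $J=N$ by sending the agent with the $j$-th local state in lexicographic order to $c_j$.

For a prime $p$, let $D_p$ be the sum of all base-$p$ digits of $N_1,\dots,N_K$. Let $\epsilon_p=1$ if one of these digits is at least $2$, and $\epsilon_p=0$ otherwise. Put
$$\sigma=\min_pD_p,\qquad \tau=\min_p\,(D_p-\epsilon_p),$$
so that $\tau\le\sigma\le\tau+1$.

**Theorem 1.** *The maximum of $J(\pi)$ over continuous shared policies is $\tau$. Moreover, for any $\tau$ prescribed points of the plane, there is a continuous shared policy that occupies all of them at time $T$ from every state in $\mathcal S_\delta$.*

The proofs for this section are in Appendix A. The upper bound uses only that the final locations are a continuous equivariant function of the initial state. It therefore also holds with bounded actions, recurrent memory, or continuous communication.

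**Example: full sharing.** For $K=1$ the formula gives the following values.

| $N$ | 6 | 12 | 15 | 16 | 30 | 52 |
|---|---|---|---|---|---|---|
| $\sigma$ | 2 | 2 | 3 | 1 | 2 | 3 |
| $\tau$ | 1 | 2 | 2 | 1 | 2 | 3 |

Adding a sixteenth agent lowers the guarantee. The smallest team that can guarantee three landmarks has 52 agents.

**Example: two actors.** A group of three agents can guarantee one landmark, and so can a group of four. Together, with one actor each, they can guarantee three.

The same numbers govern other coverage rewards.

**Corollary 2.** *Let the terminal reward be $u(\{l^1_T,\dots,l^N_T\})$, where $u$ is a real function on nonempty finite subsets of the plane that is nondecreasing under inclusion. Let $V_k=\sup_{|A|\le k}u(A)$. Then the supremum of the worst-case reward over continuous shared policies lies between $V_\tau$ and $V_\sigma$.*

This includes the usual distance reward $u(A)=-\sum_j\min_{x\in A}\|x-c_j\|$. For every such reward, 30 agents with one continuous actor have exactly the worst-case value of two unrestricted agents.

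**Corollary 3.** *Always $\tau\le K\log_2(1+N/K)$, so guaranteeing a fixed fraction of the landmarks requires $\Omega(N)$ different actors. For $K=1$, we have $\tau\ge\log N/(\log\log N)^2$ for a set of $N$ of density one.*

### 3.2 Implications for Policy Consensus

Consensus training makes the actors equal only in the limit. The loss appears before the limit is reached, and on a set of states of positive measure.

**Corollary 4.** *Suppose that the observations are continuous and permutation preserving, and that the actor is jointly continuous in its observation and parameter. If the parameters in each group converge to a common limit, then there is a nonempty open set of states in $\mathcal S_\delta$ from which every sufficiently late iterate covers at most $\tau$ landmarks.*

## 4 Equivariant Role Assignment

A *$G$-map* is a continuous equivariant map. Let $F(\mathbb R^d,N)$ be the space of $N$-tuples of distinct points in $\mathbb R^d$, and let
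$$X(r)=\{y\in\mathbb R^N: y\text{ has at least }r\text{ distinct coordinates}\}.$$
A $G$-map into $X(r)$ gives the agents at least $r$ different roles in every state. Theorem 1 reduces to the following statement, proved in Appendix B.

**Theorem 5.** *Let $d\ge4$ and $r\ge1$.*

1. *A $G$-map $F(\mathbb R^d,N)\to X(r)$ exists if and only if $r\le\tau$. In that case every free $G$-CW complex has a $G$-map to $X(r)$.*
2. *Every $G$-map $F(\mathbb R^d,N)\to(\mathbb R^2)^N$ takes a value with at most $\sigma$ distinct entries.*

Existence follows from a criterion for an arbitrary $G$-space $X$, which may be read as the set of successful outcomes of any homogeneous task.

**Definition 2.** A *$p$-partition* $\lambda$ divides $\mathcal N$ into $|\lambda|$ blocks. Each block lies in one group and has size a power of $p$, possibly $1$. Let $S_\lambda\le G$ be the subgroup preserving every block, and let $X_\lambda$ be the set of points of $X$ fixed by $S_\lambda$. The *height* of $\lambda$ is $h(\lambda)=(|\lambda|-D_p)/(p-1)$.

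Repeatedly merging $p$ equal blocks within a group leads to the base-$p$ expansions of the $N_k$. Hence $h(\lambda)$ is a nonnegative integer, and it is zero exactly when the block sizes are the terms of these expansions. As usual, $(-1)$-connected means nonempty.

**Theorem 6.** *Let $X$ be a simply connected $G$-space. Suppose that, for every prime $p$ dividing $|G|$ and every $p$-partition $\lambda$, the space $X_\lambda$ is $(h(\lambda)-1)$-connected, and is path connected if $\epsilon_p=1$. Then every free $G$-CW complex has a $G$-map to $X$.*

The proof is in Appendix C.

## 5 Conclusion

We have determined the worst-case coverage of continuous shared policies in Cooperative Navigation for every team size and every grouping. With one actor it is at most logarithmic in the number of agents.

These results concern deterministic policies and worst-case initial states. They do not imply a large loss on average, and they do not cover privately randomized actions or discontinuous observations such as nearest-neighbor lists. The optimal policies use unbounded actions and the time index, and our proof gives no bound on their network size.

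## Appendix A. Proof of Theorem 1 and Its Corollaries

We assume Theorem 5. Write $F=F(\mathbb R^4,N)$ and $m(s)=\min_{i\ne j}\|s^i-s^j\|$.

### A.1 Upper bound

Let $\pi$ be continuous and shared. For $s\in F$, let $L(s)$ be the tuple of final locations from the initial state $\delta s/m(s)\in\mathcal S_\delta$. Then $L:F\to(\mathbb R^2)^N$ is a $G$-map. By the Tietze theorem, there is a continuous $\phi:\mathbb R^2\to\mathbb R$ equal to $j$ on the $j$-th disc. If $J(\pi)\ge r$, then applying $\phi$ to each entry of $L$ gives a $G$-map $F\to X(r)$. Hence $r\le\tau$.

### A.2 Lower bound

**Lemma 7.** *For any $b_1,\dots,b_r\in\mathbb R^2$ there is a $G$-map $X(r)\to(\mathbb R^2)^N$ whose values always include every $b_k$ as an entry.*

*Proof.* For $r=1$ use a constant map. For $r\ge2$, sort the coordinates of $y\in X(r)$, and let $\eta=\eta(y)$ be the $(r-1)$-th largest gap between consecutive coordinates. This function is positive, continuous and invariant. Define
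$$x^i=\eta^{-1}\operatorname{length}\Big((-\infty,y^i]\cap\bigcup_j[y^j,y^j+\eta]\Big).$$
The map $y\mapsto x$ is a $G$-map that replaces each gap $g$ by $\min(g/\eta,1)$. Thus $\min_ix^i=0$, $\max_ix^i\ge r-1$, and every closed unit interval in $[0,r-1]$ contains some $x^i$.

Let $I_1=\{0\}$ and $I_r=[r-1,\infty)$, and choose disjoint closed unit intervals $I_2,\dots,I_{r-1}$ inside $(0,r-1)$. Take a continuous curve $\gamma:\mathbb R\to\mathbb R^2$ equal to $b_k$ on $I_k$. Then $y\mapsto(\gamma(x^i))_i$ is the required map. ∎

Theorem 5 and Lemma 7 give a $G$-map $f:F\to(\mathbb R^2)^N$ whose values include the $\tau$ prescribed points. Let $\psi$ be a continuous function of $m(s)$ that equals $0$ for $m\le\delta/2$ and $1$ for $m\ge\delta$. Then $\psi f$ extends by zero to a $G$-map on all states. Set
$$\pi_0(s)=\psi(s)f(s)-l-\kappa v,\qquad \pi_t(s)=-\kappa v\quad(t\ge1).$$
From $s\in\mathcal S_\delta$ the agents move to $f(s)$ and stay there. This proves Theorem 1.

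### A.3 The corollaries

**Corollary 2.** The lower bound follows from the second sentence of Theorem 1. The upper bound is Theorem 5(2) applied to the map $L$ of A.1.

**Corollary 3.** By concavity,
$$\tau\le D_2\le\sum_k\log_2(N_k+1)\le K\log_2(1+N/K).$$
Now let $K=1$ and $k=\lceil\log x/(\log\log x)^2\rceil$. Since $\tau\ge\sigma-1$, it suffices to show that only $o(x)$ integers $N\le x$ have $D_p\le k$ for some $p$.

Each prime $p\le\sqrt x$ accounts for at most $(2+\log_2x)^k=x^{o(1)}$ such integers, since each is a sum of at most $k$ powers of $p$. For $p>\sqrt x$, we have $N=ap+b$ with $0\le a,b\le k$. By Chebyshev's bound on the number of primes, these primes account for at most
$$k+O\Big(k\sum_{a=1}^k\frac{x}{a\log x}\Big)=o(x)$$
integers.

**Corollary 4.** The limit policy is continuous and shared. By Theorem 1, it misses some $N-\tau$ discs from some state in $\mathcal S_{2\delta}$. Missing these closed discs is an open condition on the initial state and the parameters jointly.

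## Appendix B. Proof of Theorem 5

### B.1 Two homology classes

Fix a prime $p$. Coefficients are in $\mathbb F_p$ unless shown. Put $B_q=F(\mathbb R^4,q)/\mathfrak S_q$, and let $\mathcal L$ be $\mathbb F_p$ twisted by the sign of permutations. Let $\xi_q$ be the vector bundle over $B_q$ associated with the representation $\{y\in\mathbb R^q:\sum_iy^i=0\}$. Its Euler class is $e_q\in H^{q-1}(B_q;\mathcal L)$. We identify $\mathcal L\otimes\mathcal L$ with $\mathbb F_p$, and write $\Delta$ for diagonal maps.

**Lemma 8.** *For every power $q$ of $p$ there are classes $z_q\in H_{q-1}(B_q;\mathcal L)$ and $z'_q\in H_{2q-2}(B_q)$ with $\langle e_q,z_q\rangle\ne0$ and $\langle e_q^2,z'_q\rangle\ne0$. For odd $p$ they also satisfy $\Delta_*z'_q=z_q\times z_q$.*

*Proof.* For $q=1$ take the class of a point.

*The case $q=p$.* For $p=2$, use $B_2\simeq\mathbb{RP}^3$, whose cohomology is generated by $e_2$.

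For odd $p$ we use Cohen (1976, Theorems 5.2 and 5.3): in degrees at most $3(p-1)$, the map $H^*(\mathfrak S_p;\mathcal L)\to H^*(B_p;\mathcal L)$ is bijective and the map $H^*(\mathfrak S_p)\to H^*(B_p)$ is injective.

Restriction to the cyclic subgroup of order $p$ identifies $H^*(\mathfrak S_p;\mathcal L)$ with a subspace of $\Lambda[\alpha]\otimes\mathbb F_p[\beta]$, where $\deg\alpha=1$ and $\deg\beta=2$. This subspace is spanned by the classes $\beta^k$ and $\alpha\beta^{k-1}$ with $k\equiv(p-1)/2\pmod{p-1}$. The Euler class is a nonzero multiple of $\beta^{(p-1)/2}$.

It follows that $e_p^2\ne0$. It also follows that, through degree $2p-2$, the group $H^*(B_p;\mathcal L)$ is spanned by $e_p$ and one class of degree $p-2$. Choose $z_p,z'_p$ with $\langle e_p,z_p\rangle=\langle e_p^2,z'_p\rangle=1$. By the Künneth formula, $H_{2p-2}(B_p\times B_p;\mathcal L\boxtimes\mathcal L)$ is spanned by $z_p\times z_p$. Pairing with $e_p\times e_p$ shows that $\Delta_*z'_p=z_p\times z_p$.

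*Extended powers.* We recall a standard construction. Let $E=F(\mathbb R^4,p)$ and $\mathcal E(B)=E\times_{\mathfrak S_p}B^p$. Let $z$ be a homology class of $B$ with coefficients in a rank-one local system, of even degree if $p$ is odd. If the cycle $\zeta$ represents $z$, then the shuffle product $\zeta^{\times p}$ is an $\mathfrak S_p$-invariant cycle. Hence $c\mapsto c\times\zeta^{\times p}$ is an equivariant chain map on the chains of $E$.

This map sends a class $w$ of $B_p$, twisted or not, to a class $w\wr z$ of $\mathcal E(B)$ with the product coefficients. The result is independent of $\zeta$, because homotopic chain maps have equivariantly homotopic $p$-th tensor powers after tensoring with a free complex (May, 1970, Lemma 1.1). It is natural in $B$.

Let $\nabla:\mathcal E(B\times\bar B)\to\mathcal E(B)\times\mathcal E(\bar B)$ be the natural map. If $\Delta_*w=\sum_aw_a\times\bar w_a$, then
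$$\nabla_*\big(w\wr(z\times\bar z)\big)=\sum_a(w_a\wr z)\times(\bar w_a\wr\bar z).\tag{1}$$
Indeed, both sides are the image of $\Delta_*w$ under the chain map $c\mapsto c\times\zeta^{\times p}\times\bar\zeta^{\times p}$ on $E\times E$, followed by a reordering of factors. Our parity assumption ensures that the reordering introduces no signs.

*From $q$ to $pq$.* Replacing each of $p$ points by a small copy of a $q$-point configuration defines a map $\mathcal E(B_q)\to B_{pq}$. Let $z_{pq}$ and $z'_{pq}$ be the images of $z_p\wr z_q$ and $z'_p\wr z'_q$. The coefficients match because $q$ is odd when $p$ is odd.

The bundle $\xi_{pq}$ pulls back to the sum of $\xi_p$ and a bundle that restricts to $\xi_q\times\dots\times\xi_q$ on the fiber $B_q^p$. Apply (1) with $B$ a point and $\bar B=B_q$. For reasons of degree, only the term $z_p\times[\mathrm{pt}]$ of $\Delta_*z_p$ contributes to the pairing with the product of the two Euler classes. Thus
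$$\langle e_{pq},z_{pq}\rangle=\pm\langle e_p,z_p\rangle\langle e_q,z_q\rangle^p\ne0.$$
The same computation applies to $e_{pq}^2$ and $z'_{pq}$.

Finally, the diagonal of $\mathcal E(B_q)$ is $\nabla\circ\mathcal E(\Delta)$. For odd $p$, induction and (1) give
$$\Delta_*(z'_p\wr z'_q)=\nabla_*\big(z'_p\wr(z_q\times z_q)\big)=(z_p\wr z_q)\times(z_p\wr z_q).\qquad∎$$

### B.2 Necessity

By restriction we may assume $d=4$. Fix $p$ and a $p$-partition $\lambda$ of height zero, with block sizes $q_1,\dots,q_{D_p}$. Put $B=\prod_jB_{q_j}$. Let $\xi,e,z,z'$ be the products of the corresponding bundles and classes on the factors. By Lemma 8, $\langle e,z\rangle\ne0$ and $e^2\ne0$, and $\Delta_*z'=z\times z$ if $p$ is odd.

Identify $\mathbb R^4$ with an open ball. Placing the blocks in widely separated translates of this ball gives an $S_\lambda$-map
$$\iota_0:\prod_jF(\mathbb R^4,q_j)\to F(\mathbb R^4,N).$$

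**The bound $D_p$.** Let $f$ be a $G$-map to $\mathbb R^N$. Subtracting the mean on each block from $f\iota_0$ defines a section of $\xi$. Since $e\ne0$, the section has a zero. There $f$ is constant on each block, so it has at most $D_p$ distinct coordinates. For a map to $(\mathbb R^2)^N$, use $\xi\oplus\xi$ and $e^2\ne0$. This proves part (2).

**The bound $D_p-1$ when $\epsilon_p=1$.** Now $p$ is odd, and we may assume that blocks $1$ and $2$ have equal size and lie in the same group. Suppose that $f$ maps into $X(D_p)$.

Translate the first two balls until they have exchanged places, keeping all balls disjoint. This gives $S_\lambda$-maps $\iota_t$ for $t\in[0,1]$, and hence a section of $\xi$ over $A=B\times[0,1]$. On its zero set $Z$, the map $f\iota_t$ is constant on each block and has $D_p$ distinct values. Its values on blocks $1$ and $2$ therefore differ. The sign of their difference splits $Z$ into disjoint closed sets $Z_+$ and $Z_-$.

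The section pulls the Thom class of $\xi$ back to $H^*(A,A\setminus Z)$, with twisted coefficients. The Mayer–Vietoris sequence gives a natural splitting
$$H^*(A,A\setminus Z)\cong H^*(A,A\setminus Z_+)\oplus H^*(A,A\setminus Z_-).$$
Mapping the two components to the cohomology of $A\simeq B$, we obtain classes with
$$e=e_++e_-,\qquad e_+e_-=0.$$
The product vanishes because it comes from $H^*(A,A)=0$.

Let $\theta$ exchange the first two factors, and let $g\in G$ exchange the first two blocks. Then $\iota_1=g\iota_0\theta$, so $f\iota_1=gf\iota_0\theta$. Thus $\theta$ carries the section at time $1$ to the section at time $0$, and it interchanges $Z_+$ and $Z_-$. The bundle map over $\theta$ exchanges two summands of even rank, so it preserves the Thom class. Hence $e_+=\theta^*e_-$.

We also have $\theta_*z=z$, since the two exchanged factors of $z$ are equal and have even degree. Therefore $\langle e_+,z\rangle=\langle e_-,z\rangle=\tfrac12\langle e,z\rangle\ne0$. But
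$$0=\langle e_+e_-,z'\rangle=\langle e_+\times e_-,z\times z\rangle=\langle e_+,z\rangle\langle e_-,z\rangle,$$
a contradiction. So a $G$-map to $X(r)$ forces $r\le D_p-\epsilon_p$ for every $p$.

### B.3 Sufficiency

Let $r\le\tau$. If $r\le K$, use the constant map that gives the agents of group $k$ the value $k$. Otherwise some group has at least three agents, since $D_2=K$ when all groups have at most two. Then $r\le D_3\le N-2$.

For any $p$-partition $\lambda$, the space $X(r)_\lambda$ is the complement in $\mathbb R^{|\lambda|}$ of finitely many linear subspaces of dimension at most $r-1$. By general position it is $(|\lambda|-r-1)$-connected. Moreover,
$$|\lambda|-r\ge|\lambda|-D_p+\epsilon_p\ge h(\lambda)+\epsilon_p.$$
The partition into singletons shows that $X(r)$ is simply connected. Theorem 6 now applies, in particular to the free $G$-manifold $F(\mathbb R^d,N)$.

## Appendix C. Proof of Theorem 6

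Let $EG$ be a contractible free $G$-CW complex. Every free $G$-CW complex has a $G$-map to $EG$, so it suffices to construct a $G$-map $EG\to X$. We first do this after localizing $X$ at one prime, and then combine the primes.

### C.1 Facts on localization

We replace spaces by their singular simplicial sets. For a subring $R\subseteq\mathbb Q$, we use the following results of Bousfield and Kan (1972, I.4.2, I.6.1, II.2.6, V.3.1).

- **(L1)** There is a tower of Kan fibrations $\dots\to R_1X\to R_0X\to R_{-1}X=*$, with limit $R_\infty X$ and a map $X\to R_\infty X$. All of these are natural in $X$ and $R$.
- **(L2)** If $X$ is $c$-connected with $c\ge0$, then the fibers of $R_nX\to R_{n-1}X$ are $c$-connected and have the homotopy type of simplicial $R$-modules.
- **(L3)** If $X$ is simply connected, then so is $R_\infty X$, and $\pi_*R_\infty X\cong R\otimes\pi_*X$ naturally.

### C.2 A vanishing lemma

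Fix a prime $p$ dividing $|G|$, and let $R=\mathbb Z_{(p)}$. Let $\Pi$ be the poset of $p$-partitions, where $\lambda\le\mu$ means that $\lambda$ refines $\mu$. Let $W_\lambda$ be the stabilizer of $\lambda$ in $G$, divided by $S_\lambda$. This group permutes the blocks of $\lambda$ faithfully, preserving their sizes and their groups.

Consider the category whose objects are $p$-partitions together with an ordering of their blocks. There is one morphism between two objects if the first partition refines the second, regardless of the orderings, and none otherwise. Let $Y_\lambda$ and $Y_{>\lambda}$ be the nerves of the full subcategories lying over $\Pi_{\ge\lambda}$ and $\Pi_{>\lambda}$.

The nerve $Y_\lambda$ is contractible, because any ordering of $\lambda$ is an initial object. The group $W_\lambda$ acts on $Y_\lambda$. It acts freely on the simplices outside $Y_{>\lambda}$, since the first vertex of such a simplex is an ordering of $\lambda$. Below, $H^*_W$ denotes Borel cohomology.

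**Lemma 9.** *For every $R[W_\lambda]$-module $M$ and every $j>h(\lambda)$,*
$$H^j_{W_\lambda}(Y_\lambda,Y_{>\lambda};M)=0.$$

*Proof.* Forgetting the orderings is an equivariant functor and an equivalence of categories. We may therefore replace the pair by $(C,C')$, the order complexes of $\Pi_{\ge\lambda}$ and $\Pi_{>\lambda}$. The complex $C$ is a cone. Height strictly decreases along increasing chains, so $\dim C\le h(\lambda)$ and $\dim C'\le h(\lambda)-1$.

By transfer, restriction to a Sylow $p$-subgroup $P$ of $W_\lambda$ is injective. If $P$ is trivial, the dimension bound finishes the proof.

Otherwise, let $Q$ be a nontrivial subgroup of $P$. For a $Q$-invariant $\mu\ge\lambda$, form $\bar\mu$ by merging the blocks in each $Q$-orbit. An orbit consists of a $p$-power number of equal-sized blocks in one group, so $\bar\mu$ is a $Q$-invariant $p$-partition. The map $\mu\mapsto\bar\mu$ preserves order, and
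$$\mu\le\bar\mu\ge\bar\lambda>\lambda.$$
These inequalities give a homotopy from the identity of the fixed complex $(C')^Q$ to a constant map. So $(C')^Q$ is contractible.

Let $C''$ be the union of the complexes $(C')^Q$ over all nontrivial $Q\le P$. Every intersection of these complexes is again one of them, so $C''$ is contractible. Thus $H_P^*(C,C'';M)=0$, and the sequence of the triple gives
$$H^j_P(C,C';M)\cong H^{j-1}_P(C',C'';M).$$
The group $P$ acts freely on the cells of $C'$ outside $C''$, and these cells have dimension at most $h(\lambda)-1$. The right side therefore vanishes for $j>h(\lambda)$. ∎

### C.3 The map at one prime

We construct maps $f_\lambda:Y_\lambda\to R_\infty X_\lambda$ with two properties:

- **(a)** For $\mu\ge\lambda$, the restriction of $f_\lambda$ to $Y_\mu$ is $f_\mu$ followed by the map induced by $X_\mu\subseteq X_\lambda$.
- **(b)** For $g\in G$, we have $f_{g\lambda}(gy)=gf_\lambda(y)$.

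We use induction on $|\lambda|$, treating one partition $\lambda$ in each $G$-orbit.

The maps $f_\mu$ with $\mu>\lambda$ agree on overlaps. Indeed, on a simplex whose first vertex lies over $\nu$, property (a) shows that they all agree with $f_\nu$. By (b), they define a $W_\lambda$-map $Y_{>\lambda}\to R_\infty X_\lambda$. It remains to extend this to a $W_\lambda$-map on $Y_\lambda$, after which (b) defines the maps on the rest of the orbit.

Suppose first that $h(\lambda)=0$ and $\epsilon_p=0$. Then the blocks in each group have different sizes, so $W_\lambda$ is trivial. Also $Y_{>\lambda}$ is empty. Since $X_\lambda$ is nonempty, a constant map suffices.

In every other case, $X_\lambda$ is $c$-connected with $c=\max(h(\lambda)-1,0)$. We extend through the tower (L1). Suppose that an equivariant extension into $R_{n-1}X_\lambda$ has been chosen. We seek an equivariant lift to $R_nX_\lambda$ with the prescribed values on $Y_{>\lambda}$.

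By (L2), the fibers are connected and simple. Their $j$-th homotopy groups form an equivariant local system on the contractible space $Y_\lambda$, which amounts to an $R[W_\lambda]$-module $M_j$. Since the action is free outside $Y_{>\lambda}$, the obstructions to lifting lie in
$$H^{j+1}_{W_\lambda}(Y_\lambda,Y_{>\lambda};M_j),\qquad j\ge1.$$
For $j<h(\lambda)$, we have $M_j=0$ by (L2). For $j\ge h(\lambda)$, the group vanishes by Lemma 9. So the lift exists for every $n$, and these compatible lifts define $f_\lambda$.

For the partition into singletons, we obtain a $G$-map from a contractible $G$-space to $R_\infty X$. Since $EG$ maps equivariantly to any contractible $G$-space, there is a $G$-map $EG\to R_\infty X$.

### C.4 Combining the primes

For a set $I$ of primes, let $\mathbb Z_I$ be the ring of rationals whose denominators have no prime factor in $I$. Put $X^I=(\mathbb Z_I)_\infty X$. Call $I$ *good* if there is a $G$-map $EG\to X^I$. By C.3, the set $\{p\}$ is good for each $p$ dividing $|G|$.

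The cohomology of $G$ vanishes in positive degrees for modules on which $|G|$ is invertible. Together with (L3) and obstruction theory, this has two consequences. The set of all primes not dividing $|G|$ is good. Also, any two $G$-maps from $EG$ to the rationalization $X^\varnothing$ are $G$-homotopic.

Let $I$ and $I'$ be disjoint good sets. The two resulting maps to $X^\varnothing$ are $G$-homotopic. They therefore define a $G$-map from $EG$ to the homotopy pullback of $X^I\to X^\varnothing\leftarrow X^{I'}$. The sequence
$$0\to\mathbb Z_{I\cup I'}\to\mathbb Z_I\oplus\mathbb Z_{I'}\to\mathbb Q\to0$$
is exact, and it stays exact after tensoring with $\pi_*X$ because $\mathbb Q$ is flat. By (L3), the natural $G$-map from $X^{I\cup I'}$ to the homotopy pullback is a weak equivalence. Since $EG$ is a free complex, its $G$-maps lift along such a map up to $G$-homotopy. Hence $I\cup I'$ is good.

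After finitely many steps, the set of all primes is good. By (L3), the $G$-map $X\to\mathbb Z_\infty X$ is a weak equivalence. One more lift gives a $G$-map $EG\to X$, which proves Theorem 6. ∎
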